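# The Number of Monte-Carlo Trials Needed to Pass Hotelling's Test of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Monte-Carlo search can be stopped when Hotelling's test no longer distinguishes the gradient from zero. We ask how many trials are needed to reach a point where the gradient has length at most $\varepsilon$ in the metric of its own noise covariance. The covariance may depend on the point, and $\kappa$ is the ratio of the bounds on its eigenvalues. For well-conditioned strongly convex objectives in $n$ variables, gradient search with a fixed step can need of order $n\kappa/\varepsilon^2$ trials, whatever rule sets the sample size. Under sub-Gaussian noise, a search that changes its metric once needs $O((n+\ln\kappa)\sqrt\kappa/\varepsilon^2)$ trials, apart from a logarithmic start-up term. The square root is optimal. For every $\tau>0$, all large $\kappa$ and $n\ge C_\tau\ln\kappa\,\ln(\kappa/\varepsilon)$, every method using independent black-box trials needs $n\kappa^{1/2-\tau}/\varepsilon^2$ of them in the worst case. This holds even with Gaussian noise and a Hessian that is everywhere close to the identity.

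**Key words:** Monte-Carlo method, stochastic optimization, Hotelling statistic, stopping rule, information complexity.

## 1. Introduction

Let the objective be an expectation,

$$F(x)=\mathbf E f(x,\omega)\to\min_{x\in R^n},\tag{1}$$

where the distribution of $\omega$ may depend on $x$. A trial at $x$ gives an unbiased estimate of $\nabla F(x)$ with covariance $\Sigma(x)$. The statistical evidence against the optimality of $x$ is measured by the *Hotelling distance*

$$\theta(x)=\big(\nabla F(x)'\,\Sigma(x)^{-1}\nabla F(x)\big)^{1/2}.\tag{2}$$

Sakalauskas (2000) proposed to solve (1) by gradient search with samples of adjustable size and to stop by Hotelling's test. He argued that stopping occurs after finitely many samples, and left open which metric should be used to adjust their size. Two questions follow:

- How many trials does it take to reach a point with $\theta(x)\le\varepsilon$?
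- Which metric should the search use to get there?

Suppose that $\sigma_-^2I\preceq\Sigma(x)\preceq\sigma_+^2I$, and put $\kappa=\sigma_+^2/\sigma_-^2$. This ratio is large when some components of the gradient are simulated much more accurately than others.

Existing complexity theory treats the Euclidean length of the gradient, so it applies through the sufficient condition $|\nabla F(x)|\le\varepsilon\sigma_-$. For smooth convex objectives, the statistical cost of that condition is of order $n\kappa/\varepsilon^2$, up to logarithms (Foster *et al.*, 2019). The nonconvex counterpart is due to Ghadimi and Lan (2013) and Arjevani *et al.* (2023). Since $\theta$ is affine invariant, one might hope to remove $\kappa$, or reduce it to a logarithm, by a suitable change of metric.

We show that the answer lies between these two possibilities. For well-conditioned strongly convex problems with Gaussian noise, the worst-case number of trials is

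$$n\,\kappa^{1/2+o(1)}/\varepsilon^{2},$$

provided that $n$ is at least polylogarithmic in $\kappa/\varepsilon$. The precise statement is the Corollary in Section 4. The upper bound comes from using two metrics in succession. The lower bound, our main result, holds for all methods using independent black-box trials.

Statistical tests of optimality were used earlier by Shapiro and Homem-de-Mello (1998). Growing sample sizes were analysed by Byrd *et al.* (2012) and by Friedlander and Schmidt (2012), whose geometric schedule we borrow. Multiplying the gradient by the inverse covariance is also a known idea (Le Roux *et al.*, 2008).

Related work concerns gradient errors that are relatively small in the Euclidean norm (Kornilov *et al.*, 2023; Vasin and Gasnikov, 2026), where the difficulty comes from the conditioning of $F$. Areces *et al.* (2026) study stationarity when whole sample functions are observed. To our knowledge, the complexity of criterion (2) in the black-box model has not been determined before.

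## 2. Monte-Carlo Estimators and the Hotelling Distance

A *method* chooses each trial point from the earlier results and its own random numbers. Given the point, the new result is independent of the past. The method cannot evaluate the density of $\omega$ or reuse one $\omega$ at several points.

From gradient estimates $G^1,\dots,G^N$ obtained at $x$, form

$$\tilde G=\frac1N\sum_{i=1}^NG^i,\qquad A=\frac1N\sum_{i=1}^N(G^i-\tilde G)(G^i-\tilde G)',\qquad \tilde\theta^2=\tilde G'A^{-1}\tilde G.\tag{3}$$

Hotelling's test accepts optimality when $\tilde\theta$ is below a threshold. For Gaussian noise, $(N-n)\tilde\theta^2/n$ has the noncentral Fisher distribution with noncentrality $N\theta(x)^2$. The power of the test therefore depends on $x$ only through $\theta(x)$.

Throughout, $0<\varepsilon\le1$, $F^+=\inf F$ and $|v|_B=(v'Bv)^{1/2}$. We use the following conditions.

**(A)** The gradient of $F$ is Lipschitz with constant $L$, and $F(x^0)-F^+\le\Delta$ at the initial point.

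**(B)** For all $x$, $\Sigma(x)\succeq\sigma_-^2I\succ0$, and $Z=\Sigma(x)^{-1/2}(G-\nabla F(x))$ satisfies $\mathbf E e^{v'Z}\le e^{K^2|v|^2/2}$ for all $v$.

**(C)** $F$ is strongly convex with constant $l$, and $\Sigma(x)\preceq\sigma_+^2I$ for all $x$.

We need one standard consequence of (B), which follows from the tail bounds for sub-Gaussian means and covariances (Hsu *et al.*, 2012; Vershynin, 2018, Theorem 4.6.1). There is a constant $C_K$, depending only on $K$, such that $N\ge C_K(n+\ln(1/\delta))/\varepsilon^2$ implies

$$|\tilde G-\nabla F(x)|_{\Sigma(x)^{-1}}\le\varepsilon/10,\qquad \tfrac12\Sigma(x)\preceq A\preceq2\Sigma(x)\tag{4}$$

with probability at least $1-\delta$.

Consider first the plain gradient search

$$x^{t+1}=x^t-\rho\,\tilde G(x^t),\tag{5}$$

where $\rho>0$ is fixed and the sample size $N^t$ is any function of the earlier results. This includes the rules of Sakalauskas (2000), in any metric.

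**Proposition 1.** *Let $n\ge8$ be even and $\kappa\ge1$. There is a quadratic $F$ with $\frac12I\preceq\nabla^2F\preceq\frac32I$, and Gaussian noise with constant covariance $\kappa^{-1}I\preceq\Sigma\preceq I$, with the following property. For every sample-size rule, the probability that (5) produces an iterate $x^t$, $t\ge1$, with $\theta(x^t)\le\varepsilon$ within $T$ trials is at most $16\,T\varepsilon^2/(n\kappa\rho^2)$.*

So no metric in the sample-size rule removes the factor $\kappa$. All proofs are given in the Appendix.

## 3. Search in Two Metrics

A rejected optimality hypothesis supplies a direction of descent. At the current point, compute (3) from a new sample. Stop if $\tilde\theta\le\varepsilon/2$. Otherwise put

$$d=A^{-1}\tilde G,\qquad x^{t+1}=x^t-\frac{\tilde\theta^2}{2L|d|^2}\,d.\tag{6}$$

**Theorem 1.** *Let (A) and (B) hold, let $0<\delta<1$, and put*

$$J=1+\Big\lfloor\frac{64L\Delta}{\varepsilon^2\sigma_-^2}\Big\rfloor,\qquad N=\Big\lceil\frac{C_K(n+\ln(J/\delta))}{\varepsilon^2}\Big\rceil .$$

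*With probability at least $1-\delta$, procedure (6) with samples of size $N$ stops after at most $J$ samples, at a point with $\theta(x)\le\varepsilon$.*

This theorem needs neither convexity nor an upper bound on the noise. Up to a logarithm, it saves a factor $\kappa$ over the nonconvex bound obtained through the Euclidean length.

For strongly convex $F$, procedures (5) and (6) complement each other. With $T$ trials, the first reduces $F-F^+$ to order $n\sigma_+^2/T$. The second gains order $\varepsilon^2\sigma_-^2$ for every $n/\varepsilon^2$ trials. Balancing the two costs gives a square root.

Put $q=l/L$ and

$$N_1=\lceil n\sqrt\kappa/\varepsilon^2\rceil,\qquad t_1=\Big\lceil\frac1q\ln\Big(1+\frac{l\Delta N_1}{n\sigma_+^2}\Big)\Big\rceil .$$

The *two-metric search* first makes $t_1$ steps (5) with $\rho=1/L$ and $N^t=\lceil N_1(1-q/2)^{t_1-1-t}\rceil$. It then runs the procedure of Theorem 1 for at most $J$ samples, with $\delta=1/10$ and with $\Delta$ replaced by $20\sigma_+^2\varepsilon^2/(l\sqrt\kappa)$.

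**Theorem 2.** *Let (A), (B) and (C) hold. With probability at least $4/5$, the two-metric search stops at a point with $\theta(x)\le\varepsilon$. It uses at most*

$$C\,\frac Ll\left(\frac{\sqrt\kappa}{\varepsilon^2}\Big(n+\ln\frac{\kappa L}{l}\Big)+\ln\Big(1+\frac{l\Delta}{\sigma_+^2}\Big)\right)\tag{7}$$

*trials, where $C$ depends only on $K$.*

## 4. A Lower Bound for All Methods

We now let a trial return an estimate of the objective as well:

$$\big(F(x)+\xi_0,\ \ \nabla F(x)+\Sigma(x)^{1/2}\xi\big),\qquad(\xi_0,\xi)\sim N(0,I_{n+1}).\tag{8}$$

**Theorem 3.** *For every $\tau,\gamma\in(0,1/2]$ there are constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\varepsilon\le1$ and $n\ge C\ln\kappa\,\ln(\kappa/\varepsilon)$. Then there is a finite family of problems (8), with $F$ infinitely differentiable and $\Sigma$ continuous, such that*

$$(1-\gamma)I\preceq\nabla^2F\preceq(1+\gamma)I,\qquad \kappa^{-1}I\preceq\Sigma\preceq I,\qquad F(0)-F^+\le\varepsilon^2\kappa^{\tau-1/2}.$$

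*Every method making at most $n\kappa^{1/2-\tau}/\varepsilon^2$ trials fails on some member of the family: with probability at least $9/10$, its output and all its trial points satisfy $\theta(x)>\varepsilon$.*

Let $T(n,\kappa,\varepsilon)$ be the least number of trials with which some method attains $\theta\le\varepsilon$, with probability at least $4/5$, on every problem (8) satisfying

$$\tfrac12I\preceq\nabla^2F\preceq\tfrac32I,\qquad\kappa^{-1}I\preceq\Sigma\preceq I,\qquad F(0)-F^+\le1.$$

Theorems 2 and 3 give the following.

**Corollary.** *For every $\tau\in(0,1/2]$, all $\kappa\ge\kappa_0(\tau)$, $0<\varepsilon\le1$ and $n\ge C_\tau\ln\kappa\,\ln(\kappa/\varepsilon)$,*

$$\frac{n\,\kappa^{1/2-\tau}}{\varepsilon^2}\le T(n,\kappa,\varepsilon)\le\frac{C\,n\,\kappa^{1/2}}{\varepsilon^2},$$

*where $C$ is an absolute constant.*

In particular, no bound polynomial in $n$, $1/\varepsilon$ and $\ln\kappa$ is possible. On the family of Theorem 3 we may take $J=O(\kappa^{1/2+\tau})$ in Theorem 1. Hence the linear dependence of that theorem on $\Delta$ cannot be replaced by a smaller power either.

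## 5. The Hard Problems

The construction forces a method to discover about $\sqrt\kappa$ hidden vectors one after another. Chains of hidden vectors go back to Nemirovski and Yudin (1983), and hidden paths to Hirsch *et al.* (1989). Our chain is much longer than the dimension, because the coordinates are reused like the digits of a counter, in the spirit of Klee and Minty (1972).

The difficulty is to switch new hidden terms on in coordinates already used, without disclosing them. We resolve it by making the noise small only in a direction along which those terms are almost exactly constant.

**The objective.** Fix integers $M\ge2$ and $k,m\ge1$, a small $\eta>0$, and radii with $r_{j+1}=\eta r_j/\sqrt M$. Split $x\in R^{kMm}$ into $k$ layers, each consisting of $M$ blocks of dimension $m$.

A *node* is a word $\nu=(i_1,\dots,i_j)$ with $1\le j\le k$ and letters in $\{1,\dots,M\}$. The nodes form a tree whose root is the empty word and whose leaves have length $k$. Order the words lexicographically, each before its extensions. Node $\nu$ uses block $i_j$ of layer $j$, denoted by $x_\nu$, and has radius $r_\nu=r_j$. Many nodes share one block.

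By the Gilbert–Varshamov bound, there is a finite set $\mathcal C$ of at least $e^{m/8}$ unit vectors in $R^m$ with pairwise distances at least 1. Assign a vector $a_\nu\in\mathcal C$ to each node, and put

$$s_\nu=\Big|\frac{x_\nu}{r_\nu}-a_\nu\Big|,\qquad q_\nu=1+\frac{\eta^2|x_\nu|^2}{r_\nu^2},\qquad \ell_\nu=\frac{r_\nu\,a_\nu'x_\nu}{\sqrt{q_\nu}}.$$

Fix a smooth nonincreasing function $\varphi$ equal to 1 on $(-\infty,0.3]$ and to 0 on $[0.4,\infty)$. Put $b(s)=\varphi(s+0.2)$ and $\beta=e^{1-1/b}$, with $\beta=0$ where $b=0$. Then $\beta$ is smooth, equals 1 on $[0,0.1]$ and vanishes on $[0.2,\infty)$. Define

$$w_\nu=\beta(s_\nu)\,\varphi\Big(\sum_{\mu\text{ a later sibling of }\nu}\varphi(s_\mu)\Big).$$

Let $W_\nu$ be the product of $w_\pi$ over the nodes $\pi$ that are proper prefixes of $\nu$. The objective is

$$F(x)=\tfrac12|x|^2-\sum_\nu W_\nu(x)\,\ell_\nu(x).\tag{9}$$

**The covariance.** Assume $\kappa\ge e^2$ and put $\Lambda=\ln^2\kappa$. Fix $x$ and a parameter $z\in[0,1]$, which serves only to make $\Sigma$ continuous. Call a node

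- *touched* if $s_\nu<0.4+0.1z$;
- *open* if $s_\nu<0.2+0.1z$;
- *settled* if $s_\nu<0.05+0.05z$.

The root counts as open and settled.

The *path* of $x$ starts at the root. As long as its last member is open and has a touched child, append the last touched child. The final member $c$ is the *cursor*. Let $H$ be the set of nodes $\mu>c$ whose parent is an open member of the path. These nodes are untouched. Their blocks differ from each other and from the blocks of the path.

Define a matrix $P_z(x)$ in two cases.

*Case I: some member of the path, other than a leaf, is not settled.* Let $\nu$ be the first such member, and let $H_\nu$ be the set of its descendants in $H$. Put

$$\lambda=\frac{-b'(s_\nu)}{\max\{b(s_\nu),\,1/\ln\kappa\}^2}.$$

Let $X$ be the vector with blocks

$$X_\nu=\frac{x_\nu-r_\nu a_\nu}{s_\nu},\qquad X_\mu=\lambda q_\mu x_\mu\quad(\mu\in H_\nu),\tag{10}$$

and with all other blocks zero. Set $P_z=XX'/|X|^2$.

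*Case II: otherwise.* If $c$ is the last node, set $P_z=0$. If not, its immediate successor $c^+$ in the order belongs to $H$. Let $P_z$ be $\Lambda^{-2}$ times the orthogonal projector onto the block of $c^+$.

Finally, put

$$\Sigma(x)^{-1}=I+(\kappa-1)\int_0^1P_z(x)\,dz.\tag{11}$$

Since $0\preceq P_z\preceq I$, we have $\kappa^{-1}I\preceq\Sigma\preceq I$. For fixed $x$ and all but finitely many $z$, no $s_\nu$ equals a threshold, and then $P_z$ is continuous at $x$. Thus $\Sigma$ is continuous by dominated convergence.

## 6. Discussion and Conclusions

For the class in the Corollary, the cost of passing Hotelling's test is now determined up to an arbitrarily small power of $\kappa$. Changing the metric in the sample-size rule of a fixed-step search leaves the factor $\kappa$. Changing the metric of the step, after a Euclidean phase, reduces it to $\sqrt\kappa$. No black-box method lowers the exponent further, even though the hard objectives are almost round quadratics.

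The results have limits. The upper bounds assume sub-Gaussian noise and known constants, and we do not claim that their dependence on $L/l$ is optimal. The lower bound uses a covariance that is continuous but changes over very short distances. It does not cover slowly varying covariances, common random numbers, or fixed dimension.

## Appendix

In Lemmas 1 and 2 and in the proof of Theorem 3, $C$ denotes absolute constants and $\eta$ is smaller than a suitable absolute constant.

### Proof of Proposition 1

Write $x=(u,v)$ with $u,v\in R^p$ and $p=n/2$. Take $F=\frac12|x|^2+\frac12u'v$ and $\Sigma=\mathrm{diag}(I,\kappa^{-1}I)$. The condition $\theta\le\varepsilon$ implies $|v+u/2|^2\le\varepsilon^2/\kappa$.

Given the past, $v^{t+1}+u^{t+1}/2$ is isotropic Gaussian with variance at least $\rho^2/(4N^t)$ in each coordinate. A shift only decreases the Gaussian measure of a centred ball, and $\mathbf E(1/\chi_p^2)=1/(p-2)\le4/n$. The conditional probability of $\theta(x^{t+1})\le\varepsilon$ is therefore at most

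$$\mathbf P\Big(\chi^2_p\le\frac{4N^t\varepsilon^2}{\kappa\rho^2}\Big)\le\frac{16N^t\varepsilon^2}{n\kappa\rho^2}.$$

Sum over the iterations with $N^0+\dots+N^t\le T$. ∎

### Proof of Theorem 1

With probability at least $1-\delta$, (4) holds for each of the first $J$ samples taken. Assume this. If $\tilde\theta\le\varepsilon/2$, then $\theta\le\sqrt2\,\tilde\theta+\varepsilon/10\le\varepsilon$.

Otherwise $|\tilde G-\nabla F|_{A^{-1}}\le\sqrt2\,\varepsilon/10\le\tilde\theta/2$, so $\nabla F'd\ge\tilde\theta^2/2$. Also $|d|^2\le2\tilde\theta^2/\sigma_-^2$. By the Lipschitz condition,

$$F(x^t)-F(x^{t+1})\ge\frac{\tilde\theta^4}{8L|d|^2}\ge\frac{\tilde\theta^2\sigma_-^2}{16L}>\frac{\varepsilon^2\sigma_-^2}{64L}.$$

After $J$ such steps the total decrease would exceed $\Delta$. ∎

### Proof of Theorem 2

Put $e_t=\mathbf EF(x^t)-F^+$. The Lipschitz condition and the inequality $|\nabla F|^2\ge2l(F-F^+)$ give

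$$e_{t+1}\le(1-q)e_t+\frac{n\sigma_+^2}{2LN^t}.$$

Consequently,

$$e_{t_1}\le(1-q)^{t_1}\Delta+\frac{n\sigma_+^2}{2LN_1}\sum_{i\ge0}\Big(\frac{1-q}{1-q/2}\Big)^i\le\frac{2n\sigma_+^2}{lN_1}\le\frac{2\sigma_+^2\varepsilon^2}{l\sqrt\kappa}.$$

By Markov's inequality, the bound on the gap used in the second phase is valid with probability at least $9/10$. Theorem 1 then applies with $J\le1+1280\sqrt\kappa\,L/l$. The first phase uses at most $t_1+2N_1/q$ trials. Adding the two costs gives (7). ∎

### Lemma 1

*The function (9) is infinitely differentiable and satisfies*

$$\|\nabla^2F-I\|\le C\eta,\qquad F(0)-F^+\le16Mr_1^2,\qquad|\nabla(W_\mu\ell_\mu)|\le Cr_\mu\ \text{ for every node }\mu.$$

*Proof.* Smoothness holds because $\varphi$ and $\beta$ are constant near 0. In its own block, $\nabla\ell_\nu$ is $r_\nu a_\nu$ multiplied by a symmetric matrix with eigenvalues $q_\nu^{-1/2}$ and $q_\nu^{-3/2}$. The latter belongs to the direction $x_\nu$. Direct differentiation gives

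$$|\ell_\nu|\le r_\nu^2/\eta,\qquad|\nabla\ell_\nu|\le r_\nu,\qquad\|\nabla^2\ell_\nu\|\le C\eta,\qquad q_\nu x_\nu'\nabla\ell_\nu=\ell_\nu,\tag{1A}$$

$$|\nabla\ell_\nu-r_\nu a_\nu|\le6\eta^2r_\nu\quad\text{if }|x_\nu|\le2r_\nu.\tag{2A}$$

Let $U=\sum\varphi(s_\mu)$ be the sum in the definition of $w_\nu$. Its Hessian is block diagonal, with norm at most $C/r_\nu^2$. A nonnegative function with bounded second derivative satisfies $(\varphi')^2\le C\varphi$, so $|\nabla U|^2\le CU/r_\nu^2$. The derivatives of $\varphi(U)$ vanish unless $U\le0.4$. Hence, with constants independent of $M$,

$$|\nabla w_\nu|\le C/r_\nu,\qquad\|\nabla^2w_\nu\|\le C/r_\nu^2.\tag{3A}$$

Near any point, at most one of a set of siblings has a weight $w_\nu$ that is not identically zero. Indeed, such a sibling has $s_\nu\le0.2$. Then $\varphi(s_\nu)=1$ nearby, which makes the weights of all earlier siblings vanish.

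Define $D_\pi=0$ for leaves, and otherwise

$$D_\pi=\sum_{\nu\text{ a child of }\pi}(\ell_\nu+w_\nu D_\nu).$$

Then $F=\frac12|x|^2-D_{\rm root}$. For $\nu$ in layer $j$, the weight $w_\nu$ depends only on layer $j$, and $D_\nu$ only on deeper layers. Induction from the leaves gives

$$|D_\nu|\le\sum_{i>j}Mr_i^2/\eta\le2\eta r_j^2.\tag{4A}$$

The same induction shows that the gradient of any $D_\pi$ with respect to layer $i$ has length at most $\sqrt M r_i+C\eta r_i\le2\sqrt Mr_i$.

Let $h$ have layers $h_1,\dots,h_k$. Differentiate the recursion twice and use (1A), (3A) and (4A):

$$|h'\nabla^2D_{\rm root}\,h|\le C\eta\sum_j|h_j|^2+C\sum_{j<i}\frac{\sqrt Mr_i}{r_j}|h_j||h_i|\le C\eta|h|^2.$$

The last step uses $\sqrt Mr_i/r_j\le\eta\,2^{-(i-j-1)}$.

Next, $|\nabla F(0)|\le4\sqrt Mr_1$, and strong convexity gives the bound on the gap. Finally, for $\mu$ in layer $j\ge2$,

$$|\nabla(W_\mu\ell_\mu)|\le r_j+\frac{r_j^2}{\eta}\cdot\frac C{r_{j-1}}\le Cr_j.$$

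In the first layer, $W_\mu=1$. ∎

### Lemma 2

*There is an absolute constant $c_1\in(0,1]$ such that the following holds for all $x$ and $z$.*

*(a) If the cursor $c$ is not the last node, then $|\nabla F(x)|^2_{P_z}\ge c_1r_k^2/\Lambda^2$.*

*(b) For every node $\mu>c$,*

$$|\nabla(W_\mu\ell_\mu)(x)|^2_{P_z}\le\frac{Cr_1^2}{\kappa}+\mathbf 1\{\mu=c^+\}\frac{r_\mu^2}{\Lambda^2}.$$

*Proof.* We begin with three observations.

(i) Let $\pi$ be an open node of the path. Near $x$ we have $\varphi(s_\pi)=1$, so its earlier siblings have weight zero. Its later siblings are untouched. Their weights also vanish near $x$, and $w_\pi=\beta(s_\pi)$ there.

Thus, in the layer below an open member of the path, only its children can have nonzero $W_\mu$ near $x$. For these children, $W_\mu$ is the product of $\beta(s_\pi)$ over the path nodes above them.

(ii) Let $\mu\in H$. Since $s_\mu\ge0.4$, both $\varphi(s_\mu)$ and $\beta(s_\mu)$ have zero gradient. By (i), the gradient of $F$ in the block of $\mu$ is

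$$\nabla_\mu F=x_\mu-W_\mu\nabla\ell_\mu.\tag{5A}$$

(iii) Let $\mu>c$ and $\mu\notin H$. Then $\mu$ has a proper prefix $\pi$ that either belongs to $H$ or is a cursor that is not open. In both cases $s_\pi\ge0.2$, so $\beta(s_\pi)$ and its gradient vanish. Hence $\nabla(W_\mu\ell_\mu)(x)=0$.

*Case II.* If $c$ is the last node, there is nothing to prove. Otherwise, (i) gives $W_\mu=1$ near $x$ for every $\mu\in H$. These nodes use different blocks, so (b) follows from (iii) and (1A).

For (a), let $\mu=c^+$. If $|x_\mu|\ge2r_\mu$, then (5A) gives $|\nabla_\mu F|\ge r_\mu$. Otherwise (2A) and $s_\mu\ge0.4$ give $|\nabla_\mu F|\ge0.3r_\mu$. Since $r_\mu\ge r_k$, (a) follows.

*Case I.* Let $\nu$ be as in (10), and put $r=r_\nu$. Then $|X_\nu|=r$, the derivative of $s_\nu$ along $X$ is 1, and $0.05\le s_\nu<0.5$.

We have $\beta'=\beta b'/b^2$, and $u^2e^{-u}$ decreases for $u\ge2$. Therefore, at $s_\nu$,

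$$0\le\lambda\le C\Lambda,\qquad\lambda\beta\le|\beta'|\le C,\qquad|\beta'+\lambda\beta|\le C\Lambda/\kappa.\tag{6A}$$

For the last bound, note that $\beta'+\lambda\beta=0$ when $b\ge1/\ln\kappa$, while otherwise $|\beta'|\le C\Lambda/\kappa$.

To prove (b), it suffices by (iii) to consider $\mu\in H$. If $\mu\notin H_\nu$, then $W_\mu=1$ near $x$ and $X$ does not move the block of $\mu$. The derivative of $W_\mu\ell_\mu$ along $X$ is then zero.

If $\mu\in H_\nu$, then $W_\mu=\beta(s_\nu)W^*$ near $x$. Here $0\le W^*\le1$, and $W^*$ depends only on blocks not moved by $X$. By (10) and the last identity in (1A), the derivative of $\ell_\mu$ along $X$ is $\lambda\ell_\mu$. Hence

$$X'\nabla(W_\mu\ell_\mu)=(\beta'+\lambda\beta)\,W^*\ell_\mu.\tag{7A}$$

Since $|\ell_\mu|\le r^2$ and $|X|\ge r$, we get

$$|\nabla(W_\mu\ell_\mu)|_{P_z}^2\le Cr^2\Lambda^2/\kappa^2\le Cr_1^2/\kappa.$$

This proves (b).

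For (a), note that $W_\nu=1$ near $x$. By (i), (2A), (3A) and (4A), the vector $\nabla_\nu F$ differs from $x_\nu-ra_\nu$ by at most $C\eta r$. Thus

$$X_\nu'\nabla_\nu F\ge(0.05-C\eta)r^2.$$

For $\mu\in H_\nu$, (5A) gives

$$X_\mu'\nabla_\mu F=|x_\mu||X_\mu|-\lambda W_\mu\ell_\mu.$$

Here $\lambda W_\mu\le\lambda\beta(s_\nu)\le C$, and $\sum_{\mu\in H_\nu}|\ell_\mu|\le2\eta r^2$ as in (4A). Put $Y=\sum_{\mu\in H_\nu}|x_\mu||X_\mu|$. For small $\eta$,

$$X'\nabla F\ge r^2/30+Y.$$

It remains to bound $|X|$. The blocks $\mu\in H_\nu$ with $|x_\mu|\le r_\mu$ satisfy $|X_\mu|\le2\lambda r_\mu$, so together they have length at most $\lambda r$. The other blocks of $H_\nu$ have total length at most $Y/r_k$. Hence $|X|\le C\Lambda r+Y/r_k$, and

$$\frac{X'\nabla F}{|X|}\ge\min\Big\{\frac r{C\Lambda},\,r_k\Big\}\ge\frac{r_k}{C\Lambda}.$$

This proves (a). ∎

### Proof of Theorem 3

*Choice of parameters.* Choose $\eta$ small enough for both lemmas, and such that $\|\nabla^2F-I\|\le\gamma$. Put $M=\lceil\eta^{-1/\tau}\rceil$. Let $k$ be the largest integer with

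$$M^{2k(1+\tau)}\le\frac{c_1\kappa}{2\Lambda^2},$$

and set

$$r_k^2=\frac{2\Lambda^2\varepsilon^2}{c_1\kappa},\qquad Q=M^k,\qquad m=\Big\lfloor\frac n{kM}\Big\rfloor.$$

Since $M/\eta\le M^{1+\tau}$, for large $\kappa$ we have

$$Qr_1^2\le(M/\eta)^{2k}r_k^2\le\varepsilon^2,\qquad\kappa^{(1-\tau)/2}\le Q\le\sqrt\kappa,\qquad k\le\ln\kappa.\tag{8A}$$

In particular $r_1\le\eta$, and Lemma 1 gives the required bound on $F(0)-F^+$.

On any leftover coordinates, use the objective $\frac12|\cdot|^2$ with independent noise of unit variance. They carry no information and can only increase $\theta$, so we ignore them.

Put $N=\lceil c_2m/\varepsilon^2\rceil$ and $T=QN$, where the absolute constant $c_2\in(0,1)$ is fixed below. The hypothesis on $n$ makes $m$ exceed any prescribed multiple of $\ln(\kappa/\varepsilon)$. In particular, we may assume $N\le2c_2m/\varepsilon^2$. For large $\kappa$, (8A) gives

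$$T\ge n\kappa^{1/2-\tau}/\varepsilon^2+1.$$

Count the output as one more trial point, and add trials if necessary, so that there are exactly $T$ of them. Draw the vectors $a_\nu$ independently and uniformly from $\mathcal C$.

*Violations.* Let $\nu^1<\dots<\nu^Q$ be the leaves. Divide the trials into $Q$ consecutive periods of length $N$. In period $p$, call a node $\mu$ *locked* if $\mu\ge\nu^p$.

A point *hits* $\mu$ if $s_\mu<1/2$. Every touched node is hit. A *violation* is a trial point that hits a currently locked node.

The last node is always locked. So at a point that is not a violation, Lemma 2(a) applies for every $z$. By (11),

$$\theta(x)^2\ge\kappa\int_0^1|\nabla F(x)|_{P_z}^2\,dz\ge2\varepsilon^2.$$

It suffices to show that a violation occurs with probability at most $1/10$.

*Removing one node.* Fix a node $\mu$. Let $E_\mu$ be the event that the first violation hits $\mu$ while $\mu$ is locked.

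Construct a reference problem by the rules of Section 5, with $s_\mu\equiv+\infty$ and $\ell_\mu\equiv0$. It does not depend on $a_\mu$. Let $\mathbf P_0$ be the joint law of all the vectors $a_\nu$, the method's random numbers and the trial results when the method is run on this reference problem.

Under $\mathbf P_0$, the trial points are independent of $a_\mu$. A given point hits $\mu$ for at most one value of $a_\mu$. Hence

$$\mathbf P_0(E_\mu)\le Te^{-m/8}.\tag{9A}$$

At a point that does not hit $\mu$, the true and reference problems have the same covariance. Their means in (8) differ by

$$-\big(W_\mu\ell_\mu,\ \nabla(W_\mu\ell_\mu)\big).$$

Let $\delta_t$ be this difference at trial $t$ if $\mu$ is still locked and no violation has occurred up to and including that trial. Otherwise put $\delta_t=0$.

Let $\mathbf P_1$ be obtained from $\mathbf P_0$ by shifting the mean of trial $t$ by $\delta_t$. On $E_\mu$, the node $\mu$ is locked at all trials preceding the first violation. Therefore $\mathbf P_1(E_\mu)$ equals the true probability $\mathbf P(E_\mu)$.

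*The size of the shifts.* Let $\|\delta_t\|$ be the length of $\delta_t$ in the metric of the inverse covariance of the trial. Suppose that $\delta_t\ne0$ in period $p$. Then for every $z$ the cursor satisfies $c<\nu^p\le\mu$. Thus $\mu>c$, and $\mu=c^+$ is possible only if $\mu$ is the leaf $\nu^p$.

The first component of $\delta_t$ is at most $r_1^2/\eta\le r_1$ in absolute value. Lemma 1, Lemma 2(b) and (11) now give

$$\|\delta_t\|^2\le Cr_1^2+\mathbf 1\{\mu=\nu^p\}\frac{\kappa r_k^2}{\Lambda^2}\le Cr_1^2+C\varepsilon^2\,\mathbf 1\{\mu=\nu^p\}.$$

The indicator is nonzero in at most one period. By (8A), on every realization,

$$\sum_{t\le T}\|\delta_t\|^2\le CNQr_1^2+CN\varepsilon^2\le CN\varepsilon^2\le m/16,\tag{10A}$$

once $c_2$ is small enough.

*Conclusion.* Let $R=d\mathbf P_1/d\mathbf P_0$. Each $\delta_t$ is determined by the vectors $a_\nu$, the method's random numbers and the earlier results. So $R^2\exp(-\sum_t\|\delta_t\|^2)$ is the terminal value of a Gaussian exponential martingale with mean 1 under $\mathbf P_0$. By (10A), $\mathbf E_0R^2\le e^{m/16}$.

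The Cauchy–Schwarz inequality and (9A) yield

$$\mathbf P(E_\mu)\le\big(e^{m/16}\cdot Te^{-m/8}\big)^{1/2}=T^{1/2}e^{-m/32}.$$

There are at most $2Q\le2T$ nodes, so a violation has probability at most $2T^{3/2}e^{-m/32}$. Since $T\le2m\sqrt\kappa/\varepsilon^2$, this is at most $1/10$ when $m$ exceeds a sufficiently large multiple of $\ln(\kappa/\varepsilon)$.

The bound holds on average over the vectors $a_\nu$, and hence for at least one choice of them. ∎
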